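# The Dimension of Multi-modal Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems for multi-media data often measure one distance per modality, fuse these into an overall similarity, and seek a single Euclidean space that reproduces it. If the fusion rule is a weighted sum of squared distances, then concatenating the features gives such a space. We ask what any other rule costs.

We prove a dichotomy for continuous monotone rules. Consider $n$ items with $m$ Euclidean modalities, each of dimension $k\ge n^\gamma$, where $m$ and $\gamma>0$ are fixed. Either the rule orders pairs as a weighted sum of squares does, and $mk$ dimensions suffice, or satisfying all triadic comparisons takes $(1-o(1))n$ dimensions in the worst case. The obstruction also appears in random data. For rules of the second kind that satisfy a local Lipschitz condition, independent items with uniform directions and fully supported lengths need at least $n/k^{m+7}$ dimensions, with high probability.

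## 1 Introduction

A song can be described by its sound, its tags and its listeners, and each description comes with its own distance. A person who compares songs must somehow combine them. Psychologists have long modeled this by a monotone function of the separate distances (Beals et al., 1968), and have found that for separable attributes the city-block rule often fits better than the Euclidean one (Attneave, 1950; Shepard, 1964).

McFee and Lanckriet (2010) learn a unified Euclidean space from relative comparisons by concatenating one projection per modality. They note that any consistent set of comparisons among $n$ items can be satisfied in $n-1$ dimensions, and they prove that minimizing the dimension is NP-hard. A space with one dimension per item is of little use, so their approach raises a basic question:

> Which ways of combining low-dimensional modalities admit a low-dimensional unified space?

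Existing lower bounds address a different setting. Bilu and Linial (2005) show that almost all orderings of pairs need $(1/2-o(1))n$ dimensions, and Chatziafratis and Indyk (2023) obtain the same worst-case bound from triads. Almendra-Hernández and Martínez-Sandoval (2021) show that $n-1$ dimensions can be necessary when ties must be preserved. Avdiukhin et al. (2024) bound the dimension in terms of the number of comparisons, and Arvanitakis et al. (2026) show that accuracy can collapse below the ground-truth dimension. None of these lower bounds requires the comparisons to come from low-dimensional features. Nor can counting arguments cover that case, since a fixed polynomial rule generates only $\exp(O(nmk\log n))$ orderings from $m$ modalities of dimension $k$.

We look for an answer with three properties:

1. It should cover all monotone rules, without assuming convexity or scale invariance.
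2. It should use only triadic comparisons, which are what labelers usually provide.
3. It should extend to randomly drawn items.

### 1.1 Contributions

An *item* is a tuple $x=(x^1,\dots,x^m)\in(\mathbb R^k)^m$. Write $a(x,y)=(\|x^p-y^p\|^2)_{p=1}^m$, and let $\mathbf 1$ be the all-ones vector.

**Definition.** A *fusion rule* is a continuous function $F:[0,\infty)^m\to\mathbb R$ that is non-decreasing in each coordinate and satisfies $F(a+t\mathbf 1)>F(a)$ for $t>0$.

- It is *concatenative* if it is a strictly increasing function of $w\cdot a$ for some non-zero $w\ge0$.
- It is *regular* if, for each compact $K\subset(0,\infty)^m$, there is a $C$ with $t/C\le F(a+t\mathbf 1)-F(a)\le Ct$ for all $a\in K$ and $t\in[0,1]$.

For $m\ge2$, the following are regular and not concatenative: the Minkowski rules $\sum_p a_p^{r/2}$ with $r>0$ and $r\ne2$, the maximum, the minimum, and the Gaussian sum-kernel rule $\sum_p(1-e^{-a_p})$.

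A rule defines the dissimilarity $\rho(x,y)=F(a(x,y))$. A map $g:\mathcal X\to\mathbb R^d$ *satisfies the triads* of a finite set $\mathcal X$ if, for all distinct $x,y,z\in\mathcal X$,
$$\rho(x,y)<\rho(x,z)\ \Longrightarrow\ \|g(x)-g(y)\|<\|g(x)-g(z)\|.$$
Let $\dim_F\mathcal X$ be the least $d$ for which such a map exists. It is always at most $|\mathcal X|-1$. For a concatenative rule it is at most $mk$, by taking $g(x)=(\sqrt{w_p}\,x^p)_{p=1}^m$.

Our first result is that nothing lies between these two bounds.

**Theorem 1.** *Let $F$ be a fusion rule that is not concatenative, and fix $\gamma>0$. As $n\to\infty$ with $k\ge n^\gamma$, there are sets $\mathcal X$ of $n$ items with $\dim_F\mathcal X\ge(1-o(1))n$.*

A *random item* has $x^p=\sqrt{v_p}\,\theta^p$. Here the directions $\theta^p$ are uniform on the unit sphere, and are independent of each other and of $v=v(x)$. We assume that $v$ has a density which, on each compact subset of $(0,\infty)^m$, lies between two positive constants that do not depend on $k$ or $n$.

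**Theorem 2.** *Let $F$ be a regular fusion rule that is not concatenative, and fix $\gamma>0$. Let $\mathcal X$ consist of $n$ independent random items. As $n\to\infty$ with $k\ge n^\gamma$,*
$$\Pr\left[\dim_F\mathcal X\ge n/k^{m+7}\right]\to1 .$$

For $k=\lceil n^\gamma\rceil$ with $\gamma$ small, features of total dimension $O(n^\gamma)$ thus need a unified space of dimension $n^{1-O(\gamma)}$. This is not explained by the rank of the dissimilarity matrix, which is only $O(k^2)$ for $F(a)=a_1^2+a_2^2$.

Section 2 describes the limits of embeddings that satisfy many comparisons. Sections 3 and 4 prove Theorems 1 and 2, and Section 5 concludes. Two probabilistic lemmas are proved in the appendices.

### 1.2 Preliminaries

Let $\Omega=(0,\infty)^m$, and let $\circ$ denote the coordinate-wise product. The map $t\mapsto F(t\mathbf 1)$ is an increasing homeomorphism from $(0,\infty)$ onto $F(\Omega)$.

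Given $g$, we write $D(x,y)=\|g(x)-g(y)\|^2$. If $g$ maps into $\mathbb R^d$, then the matrix $D$ has rank at most $d+2$. If $\sum_i c_i=\sum_j c'_j=0$, then
$$\Big\langle\sum_i c_i\,g(x_i),\sum_j c'_j\,g(y_j)\Big\rangle=-\frac12\sum_{i,j}c_ic'_j\,D(x_i,y_j).\tag{1}$$
Unspecified constants $c,C>0$ may depend on any fixed parameter, but not on $n$ or $k$.

## 2 A limiting view of similarity

In an embedding that respects the order of $\rho$, the squared distance is roughly $\psi(a)=\varphi(F(a))$ for some non-decreasing $\varphi$. We call $\psi$ a *profile*. The embedding is free to choose $\varphi$, and we show here that no choice makes the profile behave like a polynomial, unless $F$ is concatenative.

### 2.1 Admissible profiles

Orthogonal items with squared lengths $v$ and $v'$ have $a=v+v'$. In view of (1), we call $\psi:\Omega\to[0,\infty)$ *admissible* if it is non-decreasing and
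$$\sum_{i,j}c_ic_j\,\psi(v_i+v_j)\le0\quad\text{whenever }v_i\in\Omega\text{ and }\sum_ic_i=0.\tag{2}$$
For even $j\ge2$, put
$$\Delta_j\psi=\sum_{h=1}^j(-1)^h\binom jh\psi(h\mathbf 1).$$
The next lemma belongs to the classical theory of negative definite functions (Schoenberg, 1938; Berg et al., 1984). We give a direct proof.

**Lemma 3.** *An admissible $\psi$ is concave and continuous. For even $j\geq 2$ we have $\Delta_j\psi\le0$, with equality only if $\psi$ is linear.*

*Proof.* Taking $c=(1,-1)$ shows that $\psi$ is midpoint concave. Being locally bounded, it is concave and continuous.

Write $j=2r$, and apply (2) with $c_i=(-1)^i\binom ri$ and $v_i=(i+\epsilon)\mathbf 1$ for $0\le i\le r$. As $\epsilon\to0$, the left side tends to $\psi_0+\Delta_j\psi$, where $\psi_0=\lim_{\epsilon\to0}\psi(\epsilon\mathbf 1)\ge0$. Hence $\Delta_j\psi\le0$.

Suppose that $\Delta_j\psi=0$. Then $\psi_0=0$, and the left side tends to zero. By the Cauchy–Schwarz inequality for the semi-definite form (2), the sum $\sum_ic_i\psi(v+i\mathbf 1)$ does not depend on $v$. So $i\mapsto\psi(v+i\mathbf 1)$ is a polynomial on the non-negative integers. It is concave and non-negative, hence affine. By monotonicity, its slope $\beta$ does not depend on $v$.

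Use $\psi(v+\mathbf 1)=\psi(v)+\beta$ to extend $\psi$ to $\mathbb R^m$. The extension is continuous and monotone, satisfies (2) on $\mathbb R^m$, and has $|\psi(v+u)-\psi(v)|\le\beta\lceil\|u\|_\infty\rceil$. Fix $u$, and consider the bounded function
$$G(a)=2\psi(a+u)-\psi(a)-\psi(a+2u).$$
Applying (2) to $v,\,v+u,\,v',\,v'+u$ with signs $+,-,-,+$ gives $2G(v+v')\le G(2v)+G(2v')$. Thus $G$ is convex and bounded on $\mathbb R^m$, so it is constant. Since $\psi$ grows at most linearly, $G=0$. This holds for every $u$, so $\psi$ is affine, and $\psi_0=0$ makes it linear. ∎

### 2.2 Limits of embeddings

**Lemma 4.** *Let $F$ be a fusion rule that is not concatenative. Let $\varphi_n:\mathbb R\to[0,\infty)$ be non-decreasing, with $\varphi_n(F(\mathbf 1))\le1$ and $\varphi_n(F(2\cdot\mathbf 1))\ge1/2$. Suppose that for all $v_1,\dots,v_r\in\Omega$ (repetitions allowed), all $\delta>0$ and all sufficiently large $n$, there are points $y_1,\dots,y_r$ of a Euclidean space with*
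$$\varphi_n\big(F(v_i+v_j)-\delta\big)\le\|y_i-y_j\|^2\le\varphi_n\big(F(v_i+v_j)+\delta\big)+\delta\qquad(i\ne j).$$
*Then the profiles $\psi_n=\varphi_n(F(\cdot))$ are uniformly bounded on bounded sets. A subsequence converges pointwise on $\Omega$ to an admissible $\psi$ with $\Delta_j\psi<0$ for all even $j\ge 2$.*

*Proof.* Take $v_1=v_2=0.8t\mathbf 1$ and $v_3=0.1t\mathbf 1$. The triangle inequality gives $\psi_n(1.5t\mathbf 1)\le4\psi_n(t\mathbf 1)+1$ for large $n$, and iterating from $t=1$ proves boundedness. By Helly's selection theorem, there is a right-continuous non-decreasing $\varphi$ on $F(\Omega)$ to which a subsequence of $\varphi_n$ converges at all continuity points. Put $\psi=\varphi(F(\cdot))$. Then $\psi(3\cdot\mathbf 1)\ge1/2$.

To check (2), suppose first that $\varphi$ is continuous at every $F(v_i+v_j)$. Repeat each $v_i$ a total of $N$ times, give each copy the weight $c_i/N$, and apply (1) to the points supplied by the hypothesis. Letting $n\to\infty$, then $\delta\to0$, then $N\to\infty$ gives (2). For general $v_i$, the continuity condition holds for the vectors $tv_i$ for all but countably many $t$, and we let $t\downarrow1$.

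So $\psi$ is admissible, and therefore continuous. It follows that $\varphi$ is continuous, and that the convergence holds everywhere on $\Omega$.

If $\Delta_j\psi=0$, then Lemma 3 gives $\varphi(F(a))=w\cdot a$ with $w\ge0$ and $w\neq0$. On $\Omega$, the inequality $w\cdot a<w\cdot a'$ then forces $F(a)<F(a')$. By continuity, $F$ is a strictly increasing function of $w\cdot a$, contrary to assumption. ∎

## 3 Worst-case embedding

We now prove Theorem 1. A few items determine the profile. Almost all the others form a grid, on which $\Delta_j\psi<0$ forces nearly full rank.

### 3.1 Linking pairs

A comparison between two unrelated pairs can be enforced by a chain of triads. Reductions from general comparisons to triads are familiar in ordinal embedding (see Arias-Castro, 2017).

**Lemma 5.** *Let $k\ge2$, let $y,z$ be items, and let $0<\alpha<\alpha'$. There is a set of items, called a* link*, whose size is bounded in terms of $\alpha$ and $a(y,z)$, with the following property. If $g$ satisfies the triads of a set containing $y$, $z$ and the link, then $D(x,y)<D(z,x')$ for all $x\neq y$ and $x'$ in that set with $\rho(x,y)\le F(\alpha\mathbf 1)$ and $\rho(z,x')\ge F(\alpha'\mathbf 1)$.*

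*Proof.* Choose $T\ge3$ with $T\sqrt\alpha>\max_p\|y^p-z^p\|$, and choose $\alpha<\alpha_1<\dots<\alpha_T<\min(\alpha',2\alpha)$. The lengths $\sqrt{\alpha_1},\dots,\sqrt{\alpha_T},\|y^p-z^p\|$ satisfy the polygon inequality. So in each modality there is a planar path from $y^p$ to $z^p$ with steps $\sqrt{\alpha_t}$. These paths give items $y=z_0,\dots,z_T=z$ with $a(z_{t-1},z_t)=\alpha_t\mathbf 1$. Along $x,z_0,\dots,z_T,x'$, the dissimilarity of consecutive items strictly increases, and hence so does $D$. ∎

### 3.2 Construction

Fix an even $j>1/\gamma$ and a dense sequence $u_1,u_2,\dots$ in $\Omega$. For large integers $L$ and $b$, we use three kinds of items.

- **Skeleton.** For $i\le L$, include the item $(\sqrt{u_{i,p}}\,e_i)_{p=1}^m$. Two such items have $a=u_i+u_{i'}$. Add links enforcing every strict comparison between two skeleton pairs. For $1\le h\le j$, let $P_h^-$ and $P_h^+$ be the skeleton pairs whose dissimilarities are closest to $F(h\mathbf 1)$ from strictly below and strictly above. Both values tend to $F(h\mathbf 1)$ as $L\to\infty$. Choose $\epsilon\in(0,1/4)$ such that, for every $h$,
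$$\rho(P_h^-)\le F((h-3\epsilon)\mathbf 1),\qquad F((h+3\epsilon)\mathbf 1)\le\rho(P_h^+).$$

- **Grid.** For $x\in[b]^j$, let $\bar x=(e_{x_1},\dots,e_{x_j})/\sqrt2\in\mathbb R^{jb}$. Then $\|\bar x-\bar y\|^2$ is the Hamming distance $h(x,y)$. Put $\operatorname{ind}(x)=\sum_ix_ib^{i-1}$. Include the item, also called $x$, whose modalities all equal $(1+\delta\operatorname{ind}(x))\bar x$.

- **Hubs.** For each $(x_2,\dots,x_j)$, each $h$ and each sign, include the item whose modalities all equal
$$\Big((0,e_{x_2},\dots,e_{x_j})/\sqrt2,\ \sqrt{h\pm\epsilon-1/2}\Big)\in\mathbb R^{jb+1}.$$
Its squared distance to $\bar x$ is $h\pm\epsilon$ for every value of $x_1$. Link each $+$ hub to an endpoint of $P_h^+$, with $(\alpha,\alpha')=(h+2\epsilon,h+3\epsilon)$. Link an endpoint of $P_h^-$ to each $-$ hub, with $(\alpha,\alpha')=(h-3\epsilon,h-2\epsilon)$.

We take $\delta>0$ so small that it changes each squared distance among grid items and hubs by less than $\epsilon/2$. Let $g$ satisfy the triads. Comparing $y$ with the two hubs of $x$, and then following the links, gives
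$$D(P_h^-)<D(x,y)<D(P_h^+)\qquad\text{whenever }h(x,y)=h\geq 1.\tag{3}$$
The derivative of $\|\lambda\bar x-\mu\bar y\|^2$ in $\mu$ at $\lambda=\mu=1$ is $h(x,y)$. So, for small enough $\delta$,
$$D(x,y)\text{ increases with }\operatorname{ind}(y)\text{ when }x\text{ and }h(x,y)\ge1\text{ are fixed.}\tag{4}$$

There are at most $b^j+C(L)b^{j-1}$ items. Put $b=\lfloor n^{1/j}-n^{1/(2j)}\rfloor$, and let $L\to\infty$ so slowly that $L$ and $C(L)$ are at most $n^{1/(2j)}$. For large $n$ there are then at most $n$ items, and each modality fits in $\mathbb R^k$. Add arbitrary items to reach exactly $n$.

### 3.3 Proof of Theorem 1

Suppose that, along a subsequence, the triads can be satisfied in at most $(1-c)n$ dimensions. Let $\varphi_n(q)$ be the largest value of $D$ on a skeleton pair with $\rho\le q$, or $0$ if there is no such pair. For large $L$, two skeleton pairs have different dissimilarities below $F(\mathbf 1)$, so we can scale $g$ to make $\varphi_n(F(\mathbf 1))=1$.

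Since the $u_i$ are dense, Lemma 4 applies. We pass to its subsequence and its limit $\psi$. Set $\psi(0)=0$. By (3) and the continuity of $\psi$, grid items satisfy
$$D(x,y)=\psi(h(x,y)\mathbf 1)+E(x,y),\qquad\eta:=\max|E|\to0.$$

For $y\in[b-1]^j$, define
$$f_y=\sum_{S\subseteq[j]}(-1)^{|S|}g(y+\mathbf 1_S),$$
where $\mathbf 1_S$ is the indicator vector of $S$. We compute the Gram matrix of the $f_y$ by (1).

The function $\psi(h(x,y)\mathbf 1)$ is a multilinear polynomial in the indicators of the events $x_i=y_i$, and its top coefficient is $\Delta_j\psi$. The alternating sums annihilate all other monomials. So this function contributes $\frac12|\Delta_j\psi|\,U^{\otimes j}$, where $U$ is the $(b-1)\times(b-1)$ tridiagonal matrix with entries $-1,2,-1$.

For the contribution of $E$, we claim that every $x\in[b]^j$ satisfies
$$\sum_y\Big|\sum_S(-1)^{|S|}E(x,y+\mathbf 1_S)\Big|\le C\eta.\tag{5}$$
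At most $2^j$ values of $y$ have $x_i\in\{y_i,y_i+1\}$ for all $i$, and these contribute $O(\eta)$. For any other $y$, let $i$ be the first coordinate where this fails. The inner sum then splits into $2^{j-1}$ terms $\pm(E(x,z+e_i)-E(x,z))$. In each term, $z$ and $z+e_i$ have the same Hamming distance $h\geq 1$ from $x$, and $|z_t-x_t|\le1$ for $t<i$.

Fix $i$, $h$ and $z_1,\dots,z_{i-1}$, for which there are $O(1)$ choices. The intervals $[\operatorname{ind}(z),\operatorname{ind}(z+e_i)]$ then have disjoint interiors. By (4), the corresponding increments are non-negative and sum to at most $2\eta$. Each $z$ arises from at most $2^{j-1}$ values of $y$, which proves (5).

Thus $E$ contributes a symmetric matrix whose absolute row sums, and hence whose operator norm, are $O(\eta)$. The eigenvalues of $U$ are $2-2\cos(\pi t/b)$ for $1\le t<b$. So only an $o(1)$ fraction of the eigenvalues of $U^{\otimes j}$ are $O(\eta)$. As $\Delta_j\psi$ is a non-zero constant, the Gram matrix has rank $(1-o(1))b^j=(1-o(1))n$. This is a contradiction. ∎

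## 4 Embedding random data

A random sample contains no grid, and the embedding may tailor a rough profile to the sample. We first show that every suitable *fixed* profile gives high rank, except with very small probability. We then show that monotone profiles are too few to escape a union bound.

Throughout this section, $F$ is regular. We may assume that $k^{m+7}<n$, since Theorem 2 is otherwise trivial. Let $J$ be the largest integer with $k^{J+m+6}\le n$, and put
$$N=k^{J+1},\qquad\omega=k^{m+3}/n,\qquad K_L=[1/L,L]^m.$$
Then $1\le J\le1/\gamma$ and $k^J>n/k^{m+7}$. By passing to subsequences, we may treat $J$ as fixed.

A *cell* is a cube of the grid $k^{-1}\mathbb Z^m$. An item $x$ *lies in* a subset of $\Omega$ if $v(x)$ does. Two items are *nearly orthogonal* if, in every modality, their directions have inner product at most $k^{-1/3}$ in absolute value. Since $\Pr[|\langle\theta,\theta'\rangle|\ge t]\le2e^{-kt^2/2}$, all pairs are nearly orthogonal with probability tending to one.

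### 4.1 From triads to profiles

The sample supplies its own links.

**Lemma 6.** *For fixed $L$, the following holds with probability tending to one. If $g$ satisfies the triads, then $D(x,y)<D(x',y')$ for all items $x\ne y$ and $x'\ne y'$ lying in $K_L$ with $\rho(x,y)+\omega\le\rho(x',y')$.*

The proof is in Appendix A.

### 4.2 A fixed profile

We split a kernel matrix into a low-degree part, a diagonal part and a noise-like part. This decomposition is standard for random kernel matrices (El Karoui, 2010; Cheng and Singer, 2013; Ghorbani et al., 2021). What we need is a rank bound that is uniform over bounded profiles.

Let $s=(\langle\theta^p,\theta'^p\rangle)_{p=1}^m$ for independent uniform directions. Let $P_\ell(s)$, for $\ell\in\mathbb N^m$, be the products of orthonormal Gegenbauer polynomials of degrees $\ell_1,\dots,\ell_m$. We use the following facts (Dai and Xu, 2013, Chapter 1).

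- The $L^2$ space of the product of spheres is an orthogonal sum of spaces $\mathcal H_\ell$ of products of spherical harmonics.
- A kernel that depends only on $s$ acts as a scalar on each $\mathcal H_\ell$.
- The kernel $P_\ell(s)$ is a multiple of the projection onto $\mathcal H_\ell$, and $|P_\ell|\le P_\ell(\mathbf 1)=\sqrt{\dim\mathcal H_\ell}$ on $[-1,1]^m$.
- We have $\dim\mathcal H_\ell\le Ck^J$ when $|\ell|\le J$, and $\dim\mathcal H_\ell\ge cN$ when $|\ell|>J$.

Define
$$R(s)=\sum_{|\ell|\le J}P_\ell(\mathbf 1)P_\ell(s),\qquad\kappa_\psi(v)=\mathbb E\big[\psi(2v\circ(\mathbf 1-s))R(s)\big].$$
Then $\mathbb ER^2\le Ck^J$, and $\mathbb E[RP]=P(\mathbf 1)$ for every polynomial $P$ of degree at most $J$. So $\kappa_\psi(v)$ is the squared distance from an item to itself, as predicted by the low-degree part of the profile. The true value is zero. The next two lemmas show that the prediction must be wrong somewhere, and that a wrong prediction costs rank.

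**Lemma 7.** *Let $\psi_n$ be measurable, uniformly bounded on bounded sets, and pointwise convergent on $\Omega$ to an admissible $\psi$. If $\kappa_{\psi_n}\to0$ uniformly on compact subsets of $\Omega$, then $\Delta_2\psi=0$.*

*Proof.* Let $\chi$ be a smooth probability density with compact support in $\Omega$. Put $\tilde\psi_n(a)=\int\psi_n(a\circ u)\chi(u)\,du$, and define $\tilde\psi$ likewise. A change of variables moves all derivatives onto $\chi$. Hence $\tilde\psi_n\to\tilde\psi$ locally uniformly on $\Omega$, together with all derivatives. By Fubini's theorem, $\kappa_{\tilde\psi_n}(v)\to0$ for every $v\in\Omega$.

Let $T_n$ be the Taylor polynomial of degree $J$ at $s=0$ of $s\mapsto\tilde\psi_n(2v\circ(\mathbf 1-s))$. The remainder is at most $C\|s\|^{J+1}$ on $[-1,1]^m$, so its $L^2$ norm is $O(k^{-(J+1)/2})$. By the Cauchy–Schwarz inequality,
$$\kappa_{\tilde\psi_n}(v)=T_n(\mathbf 1)+O(k^{-1/2}).$$
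Take $2v=\lambda\mathbf 1$, write $f(\lambda)=\tilde\psi(\lambda\mathbf 1)$, and let $n\to\infty$. We obtain
$$\sum_{i=0}^Jf^{(i)}(\lambda)\frac{(-\lambda)^i}{i!}=0\qquad\text{for all }\lambda>0.$$
Differentiating gives $f^{(J+1)}=0$. So $f$ is a polynomial, and the identity says that $f(0)=0$. Since $f$ is concave and non-negative on $(0,\infty)$, it is linear. Letting $\chi$ concentrate at $\mathbf 1$ gives $\psi(2\cdot\mathbf 1)=2\psi(\mathbf 1)$. ∎

**Lemma 8.** *Fix $L$ and $B$, and let $k$ be large. Let $Q$ be a cell meeting $K_L$. Let $\psi:[0,4L+4]^m\to[0,B]$ be measurable, with $\max_Q|\kappa_\psi|\ge1/B$. Draw $N$ independent items conditioned to lie in $Q$, and put $M_{ij}=\psi(a(x_i,x_j))$ for $i\ne j$ and $M_{ii}=0$. With probability at least $1-\exp(-cNk^{-1/4})$, every matrix $D'$ with $\|D'-M\|_F^2\le N/\sqrt k$ has rank greater than $k^J+2$. The constants do not depend on $Q$ or $\psi$.*

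The proof is in Appendix B.

### 4.3 Proof of Theorem 2

Put $\tau=(Nk)^{-1/2}$. A *staircase* is a non-decreasing function $\varphi:\mathbb R\to\tau\mathbb N$ that is constant on each interval $[i\omega,(i+1)\omega)$. On a fixed bounded interval, the number of staircases with values at most $B$ is at most $(C/\omega)^{B/\tau+1}$. Since $N\ge k^2$, the logarithm of this number is
$$O(\sqrt{Nk}\,\log n)=o(Nk^{-1/4}).\tag{6}$$

**Typical samples.** For fixed integers $L$ and $B$, the following events hold with probability tending to one, simultaneously for the $O(k^m)$ cells $Q$ that meet $K_L$.

(a) All pairs of items are nearly orthogonal, and the conclusion of Lemma 6 holds.

(b) At least $kN$ items lie in $Q$. Let $\mathcal X_Q$ be the first $kN$ of them.

(c) For each $x\in\mathcal X_Q$ and each interval of length $2\omega$, at most $\log^2n$ other items $y\in\mathcal X_Q$ have $\rho(x,y)$ in that interval.

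(d) At least half of the $N$-subsets of $\mathcal X_Q$ satisfy the conclusion of Lemma 8 for every staircase profile $\varphi(F(\cdot))$ that meets its hypotheses.

Event (b) follows from Chernoff's bound, as the expected number of items in $Q$ is at least $ck^{J+6}$. For (c), Lemma 10 in Appendix A bounds the expected count in an interval of length $\omega$, given $x$, by $CkN\omega\sqrt k=O(k^{-1/2})$. We apply Chernoff's bound to each $x$ and each of the $O(1/\omega)$ relevant intervals $[i\omega,(i+1)\omega)$. For (d), Lemma 8 and (6) show that a given subset fails with probability at most $\exp(-c'Nk^{-1/4})$, and we apply Markov's inequality.

Choose $L_n\to\infty$ so slowly that, with probability tending to one, these events hold for all $L,B\le L_n$. Suppose the theorem is false. Then, for infinitely many $n$, some sample has all these properties and also has a map $g$ that satisfies its triads in fewer than $k^J$ dimensions. Fix such samples and maps.

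**The profile.** Let $\varphi^*(q)$ be the largest value of $D$ on a pair lying in $K_{L_n}$ with $\rho\le q$, or $0$ if there is no such pair. By (a) and (b), $\varphi^*(F(\mathbf 1))>0$, and we scale $g$ to make this value $1$. Round $\varphi^*$ to the staircase
$$\varphi_n(q)=\tau\big\lfloor\varphi^*(\omega\lfloor q/\omega\rfloor)/\tau\big\rfloor.$$
By (a), every pair of distinct items lying in $K_{L_n}$ satisfies
$$\varphi_n(\rho-\omega)\le D\le\varphi_n(\rho+\omega)+\tau.\tag{7}$$

Together with (b) and near orthogonality, this verifies the hypotheses of Lemma 4. So a subsequence of $\psi_n=\varphi_n(F(\cdot))$ has an admissible limit with $\Delta_2\psi<0$. By Lemma 7, $\kappa_{\psi_n}$ does not tend to zero locally uniformly. Hence there are fixed $L$ and $B$ such that, for infinitely many $n$, we have $\psi_n\le B$ on $[0,4L+5]^m$, and some cell $Q$ meeting $K_L$ has $\max_Q|\kappa_{\psi_n}|\ge1/B$.

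**The contradiction.** For distinct $x,y\in\mathcal X_Q$, inequality (7) gives
$$|D(x,y)-\psi_n(a(x,y))|\le\tau+V(x,y),$$
where $V=\varphi_n(\rho+\omega)-\varphi_n(\rho-\omega)\in[0,B]$. For fixed $x$, property (c) shows that each jump of $\varphi_n$ contributes to at most $\log^2n$ of the values $V(x,y)$. So $\sum_yV(x,y)^2\le B^2\log^2n$.

Restrict $D$ to a uniformly random $N$-subset of $\mathcal X_Q$, and let $M$ be the matrix of Lemma 8 for $\psi_n$. Each pair is kept with probability at most $k^{-2}$, so
$$\mathbb E\|D-M\|_F^2\le2N^2\tau^2+2k^{-2}\cdot kN\cdot B^2\log^2n=o(N/\sqrt k).$$
Thus more than half of the subsets have $\|D-M\|_F^2\le N/\sqrt k$. By (d), the matrix $D$ has rank greater than $k^J+2$ on one of them. This is impossible in fewer than $k^J$ dimensions. ∎

### 4.4 Connection to multiple kernel embedding

Both theorems allow arbitrary maps $g$. They therefore apply to every kernel class considered by McFee and Lanckriet (2010), with any base kernels: a learned inner product matrix that satisfies all the triads has at least the stated rank. In their diagonal variant, the same bound applies to the number of non-zero weights. There is also a consequence for unseen data.

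**Corollary 9.** *Let $F$ be regular and not concatenative, and fix $A$. For large $k$ and $d\le k^A$, every measurable $g:(\mathbb R^k)^m\to\mathbb R^d$ violates the triadic comparison of three independent random items with probability at least $\frac12((d+1)k^{m+7})^{-3}$.*

*Proof.* Otherwise, put $n=(d+1)k^{m+7}$. By a union bound, $g$ satisfies all triads of $n$ random items with probability at least $1/2$. This contradicts Theorem 2. ∎

Theorem 2 does need the lengths to vary. Take a regular rule that equals $-(5-a_1)(5-a_2)$ on $[0,4]^2$. It is not concatenative. On unit vectors, however, it equals $-(3+2s_1)(3+2s_2)$, which tensor products realize in $(k+1)^2$ dimensions.

## 5 Conclusion

When each modality has dimension at least a fixed power of $n$, every continuous monotone rule other than concatenation makes the trivial bound of $n-1$ dimensions asymptotically tight. For regular rules, triads on random items with fully supported lengths already force $n/k^{m+7}$ dimensions.

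These results concern the satisfaction of all comparisons, and the error probability in Corollary 9 is small. We have not determined the trade-off between dimension and accuracy, or how slowly $k$ may grow.

## Appendix A. Chains in a random sample

**Lemma 10.** *Fix a compact $K\subset\Omega$. Let $y_1,\dots,y_r$, with $r\le3$, be pairwise nearly orthogonal items lying in $K$. Let $z$ be a random item conditioned on $v(z)=v\in K$. Let $I_1,\dots,I_r$ be intervals of length $\eta\in[1/n,1/k]$. Then*
$$\Pr[\rho(y_i,z)\in I_i\text{ for all }i]\le C(\eta\sqrt k)^r.$$
*If each $I_i$ is within $O(1/k)$ of $F(v(y_i)+v)$, the probability is also at least $c(\eta\sqrt k)^r$.*

*Proof.* The projection of a uniform unit vector onto $r$ coordinates has density proportional to $(1-\|u\|^2)^{(k-r-2)/2}$. Put $\xi_i=\sqrt k\,(a(y_i,z)-v(y_i)-v)$. By near orthogonality, the joint density of the $\xi_i$ is at most $Ce^{-c\|\xi\|^2}$, and for large $k$ it is bounded below on any fixed bounded set.

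Outside an event of probability $e^{-ck}=o(n^{-3})$, every $a(y_i,z)$ lies in a fixed compact box in $\Omega$. Within this box, regularity shows that each line parallel to $\mathbf 1$ meets $\{F\in I_i\}$ in length $O(\eta\sqrt k)$, measured in $\xi_i$. Fubini's theorem gives the upper bound.

Under the additional hypothesis, each such line that passes within distance $1$ of $\xi_i=0$ meets $\{F\in I_i\}$ in length at least $c\eta\sqrt k$, inside a fixed bounded set. This gives the lower bound. ∎

*Proof of Lemma 6.* Two pairs that share an item form a triad. So condition on four distinct, nearly orthogonal items $x,y,x',y'$ lying in $K_L$, with $q=\rho(x,y)$ and $q'=\rho(x',y')\ge q+\omega$. Put
$$T=2k,\qquad\eta=\omega/T,\qquad q_t=q+t(q'-q)/T,\qquad I_t=(q_t-\eta,q_t).$$
The intervals $I_1,\dots,I_T$ are disjoint, increasing and contained in $(q,q')$. It suffices to find items $y=z_0,z_1,\dots,z_T=x'$ with $\rho(z_{t-1},z_t)\in I_t$ for every $t$.

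We first choose target lengths. Interpolate linearly, in $T$ steps, from the pair $(v(y),\,a(x,y)-v(y))$ to the pair $(v(x'),\,a(x',y')-v(x'))$. By near orthogonality, all these vectors lie in a fixed compact subset of $\Omega$. Multiply the $t$-th pair by a scalar to obtain a pair $(u_t,u'_t)$ with $F(u_t+u'_t)=q_t$.

By monotonicity and continuity, this scalar exists, is unique, and is bounded above and away from zero. By regularity, it changes by $O(1/k)$ per step. Let $w_t=u_t$ for even $t$ and $w_t=u'_t$ for odd $t$. Then
$$w_0=v(y),\qquad w_T=v(x'),\qquad F(w_{t-1}+w_t)=q_t+O(1/k).$$

Split the other items into $T-1$ groups of size at least $n/(3k)$, and expose the groups in order. Stop if two exposed items are not nearly orthogonal. Put $\zeta=\eta\sqrt k$ and $\alpha=\lfloor c_0/\zeta\rfloor$, where $c_0$ is a small constant.

Start with $A_0=\{y\}$. For $1\le t\le T-2$, let $A_t$ consist of those $z$ in group $t$ for which $\|v(z)-w_t\|_\infty\le1/k$ and $\rho(z',z)\in I_t$ for some $z'\in A_{t-1}$. If there are more than $\alpha$ such items, keep only $\alpha$.

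By Lemma 10 and inclusion–exclusion, each member of the group qualifies, independently, with probability at least
$$ck^{-m}\big(c|A_{t-1}|\zeta-C|A_{t-1}|^2\zeta^2\big)\ge c'k^{-m}|A_{t-1}|\zeta.$$
The expected number that qualify is at least $ck^{3/2}|A_{t-1}|$. By Chernoff's bound, $|A_t|\ge\min(\alpha,2|A_{t-1}|)$ except with probability $e^{-k}$. Since $2^{T-2}>n$, we reach $|A_{T-2}|=\alpha$.

In the last group we impose the same conditions, and also require $\rho(z,x')\in I_T$. By Lemma 10 with $r=2$ and $r=3$, each member qualifies with probability at least
$$ck^{-m}(c\alpha\zeta^2-C\alpha^2\zeta^3)\ge c'k^{-m}\zeta.$$
So some member qualifies, except with probability $e^{-k}$, and this completes the chain.

Summed over all quadruples, the failure probability is at most $n^4Te^{-k}=o(1)$. To this we add the $o(1)$ probability that some pair in the sample is not nearly orthogonal. ∎

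## Appendix B. The spectrum of a fixed profile

We prove Lemma 8. For $v,v'\in Q$, write
$$\psi\big(v+v'-2\sqrt{v\circ v'}\circ s\big)=\sum_{|\ell|\le J}c_\ell(v,v')P_\ell(s)+W_{v,v'}(s),$$
where $W_{v,v'}$ is orthogonal to all polynomials of degree at most $J$. Let $M^{\rm low}$ be the matrix given by the sum over $\ell$, including its diagonal. Then
$$M'=M-M^{\rm low}=-\operatorname{diag}\big(\kappa_\psi(v(x_i))\big)+W,$$
where $W$ has zero diagonal, and its other entries are given by the functions $W_{v,v'}$. Put
$$\kappa_*=\max_Q|\kappa_\psi|,\qquad\sigma^2=\sup_{v,v'\in Q}\mathbb E\,W_{v,v'}(s)^2,\qquad\beta^2=\kappa_*^2+N\sigma^2\ge B^{-2}.$$

**The low-degree part.** The density $f$ of $s$ is proportional to $\prod_p(1-s_p^2)_+^{(k-3)/2}$. For $|\ell|\le J$, the function $P_\ell$ is a polynomial in $\sqrt k\,s$ with bounded coefficients. So, for fixed $r$ and large $k$, the derivatives of order $r$ of $P_\ell f$ have $L^1$ norm $O(k^{r/2})$.

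In the integral that defines $c_\ell(v,v')$, change variables from $s$ to $a$. The dependence on $(v,v')$ then falls only on $P_\ell f$ and on the Jacobian. Hence the derivatives of order $r$ of $c_\ell$ are $O(k^{r/2})$.

Since $Q$ has side $1/k$, Taylor's theorem with $r=10(J+1)$ approximates $c_\ell$ on $Q\times Q$ to within $O(N^{-5})$ by a polynomial of bounded degree. This has two consequences.

First, $M^{\rm low}$ is within $o(1)$, in Frobenius norm, of a matrix of rank $O(k^J)$.

Second, $\kappa_\psi(v)=\sum_{|\ell|\le J} c_\ell(v,v)P_\ell(\mathbf 1)$ is within $O(N^{-4})$ of a polynomial of bounded degree on $Q$. The supremum norm and the mean square norm of such polynomials on a cube are equivalent, and the density of $v$ varies by a bounded factor on $Q$. Therefore
$$\mathbb E\,\kappa_\psi(v(x_1))^2\ge c\kappa_*^2.\tag{8}$$

**Second moment.** The quantity $\mathbb EW_{v,v'}^2$ is the squared $L^2$ distance from $\psi$ to the polynomials in $a$ of degree at most $J$, under the law of $a$ given $(v,v')$. Replacing $(v,v')$ by $(u,u')\in Q\times Q$ changes $s$, as a function of $a$, by $O(1/k)$. Where $\|s\|_\infty\le1/2$, this changes the density of $a$ by a bounded factor. The remaining event has probability $O(e^{-ck})$, and on it the optimal polynomial for $(u,u')$ has size $k^{O(1)}$. Hence
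$$\mathbb EW_{v,v'}^2\le C\,\mathbb EW_{u,u'}^2+e^{-c'k}.$$
With (8), this gives
$$\mathbb E\operatorname{tr}M'^2\ge cN\beta^2.\tag{9}$$

**Fourth moment.** Expand $\operatorname{tr}W^4$ over closed walks, and condition on the lengths of the items.

- *Four distinct vertices.* The operator with kernel $W_{v,v'}$ has Hilbert–Schmidt norm at most $\sigma$. Its non-zero eigenvalues have multiplicity at least $cN$, so its operator norm is at most $C\sigma/\sqrt N$. The expectation of such a walk is the trace of a product of four of these operators, and is therefore $O(\sigma^4/N)$.
- *Three distinct vertices.* Conditioning on the middle item, and using rotation invariance, bounds the expectation by $\sigma^4$.
- *Two distinct vertices.* Every fixed moment of $W_{v,v'}$ is bounded, because $|c_\ell|\le B$ and $\sqrt k\,s$ is sub-Gaussian. Truncating at $k^{1/16}$ gives $\mathbb EW_{v,v'}^4\le k^{1/8}\sigma^2+O(N^{-2})$.

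Adding these terms, and using the triangle inequality for the Schatten 4-norm, we get
$$\mathbb E\operatorname{tr}M'^4\le C\big(N\kappa_*^4+N^3\sigma^4+N^2k^{1/8}\sigma^2+1\big)\le Ck^{1/8}N\beta^4.\tag{10}$$

**Concentration.** Apply the Paley–Zygmund inequality to the square of a uniformly chosen eigenvalue of $M'$. By (9) and (10), there is a constant $c_1>0$ such that the number $Z$ of eigenvalues of absolute value at least $c_1\beta$ has $\mathbb EZ\ge cNk^{-1/8}$.

Changing one item changes one row and one column of $M'$. By interlacing, it changes $Z$ by at most $2$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr[Z\le\mathbb EZ-t]\le e^{-t^2/(2N)}$. So $Z\ge\mathbb EZ/2$, except with probability $\exp(-cNk^{-1/4})$.

On this event, the Eckart–Young theorem shows that every matrix of rank $O(k^J)=O(N/k)$ is at squared Frobenius distance at least $cNk^{-1/8}$ from $M'$. Suppose that $D'$ had rank at most $k^J+2$ and $\|D'-M\|_F^2\le N/\sqrt k$. Subtracting the low-rank approximation of $M^{\rm low}$ from $D'$ would give a matrix of rank $O(k^J)$ at squared distance $O(N/\sqrt k)$ from $M'$. For large $k$, this is impossible. ∎
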